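\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\plim}{\xrightarrow{\mathcal P}}
\newcommand{\dlim}{\xrightarrow{\mathcal L}}
\newcommand{\N}{\mathcal N}

\begin{document}
\title{Spectral quantiles of sinusoid models at every level:\\ limit laws and efficient estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For sinusoids in stationary noise, the quantiles of the spectral distribution can be estimated by those of the periodogram. We prove a functional central limit theorem for these estimators over all levels, including those that fall on a spectral line. Infinitely many sinusoids are allowed, and our condition on them is necessary and sufficient. The estimator is asymptotically normal at regular levels, has a bias of order $n^{-1}$ inside a jump, and has a non-Gaussian limit at the ends of a jump. A modified estimator is locally asymptotically minimax under Gaussian noise in all three cases, with rate $n^{3/2}$ inside a jump. We also construct a quantile test that is valid at all levels simultaneously.
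\end{abstract}

\section{Introduction}
A spectral quantile is the frequency below which a given share of the variance of a stationary process lies. The median frequency of signal processing is a familiar example. Liu \cite{liu2016} studied the estimation of the $p$th spectral quantile $\lambda_p$ by the check function; see also \cite{liu2017,lat2018}. The main theorem of \cite{liu2016} asserts the asymptotic normality of an estimator based on the smoothed periodogram. It concerns finitely many sinusoids in noise and a single level $p$, and it assumes a positive spectral density in a neighborhood of $\lambda_p$. This excludes an interval of levels for each sinusoid, namely those at which the quantile is the frequency of that sinusoid.

For continuous spectra, the weak convergence of the integrated periodogram goes back to \cite{gr1953,ibragimov1963,brillinger1969}, and was extended in \cite{dahlhaus1988,km1996,bdl2008}. If there are no sinusoids and the density is positive, a limit theorem for quantiles follows from these results by the inversion argument of \cite{vervaat1972}, and we claim no novelty in that case. Efficiency bounds for functionals of a spectral density were given in \cite{hi1986}.

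For mixed spectra, \cite{walker1971,hannan1973} showed that the maximizer of the periodogram estimates a frequency at rate $n^{3/2}$; a recent treatment of efficiency for frequencies is \cite{serra2026}. The asymptotic normality of sample autocovariances was proved in \cite{lky1994}, and finite sample variances were computed in \cite{ek2021}. We know of no limit theorem for spectral quantiles at a jump, or uniformly over levels in the presence of jumps.

Our approach is to measure the error of the estimator on the scale of the \emph{expected} integrated periodogram. On this scale each jump is stretched over an interval, and the error converges to a continuous Gaussian process indexed by all levels (Theorem \ref{thm:main}). Neither smoothing nor any local assumption is needed, and the frequencies may be dense. The convergence holds if and only if close pairs of frequencies carry little mass. We then obtain the limit laws on the frequency scale (Theorem \ref{thm:laws}), an estimator that is efficient without knowledge of the type of the level (Theorems \ref{thm:mod} and \ref{thm:lam}), and a test with no unknown variance (Corollary \ref{cor:test}).

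Our results also correct two statements of \cite{liu2016}, to whose arXiv version all comparisons refer. The estimator based on the bare periodogram \emph{is} asymptotically normal at regular levels, and the smoothed estimator has a centered normal limit only under a condition on its bias (Theorem \ref{thm:smooth}).

We use the following notation. We write $\Lambda=[-\pi,\pi]$, and integrals without limits are over $\Lambda$. The distance from $\theta$ to $2\pi\mathbb Z$ is $\langle\theta\rangle$. The Euclidean norm of a vector and the Frobenius norm of a matrix are $|\cdot|$, and $\|\cdot\|_r$ is an $L^r$ norm. Convergence in probability and in law are written $\plim$ and $\dlim$. Constants $C,c>0$ do not depend on $n$ and may change between lines.

\section{Preliminaries}
In this section, we define the model, the estimators and the limit process. We observe $Y_1,\dots,Y_n$ from
\begin{equation}\label{eq:model}
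Y_t=m_t+X_t,\qquad m_t=\sum_{j=1}^J R_j\cos(\omega_jt+\phi_j),\qquad 0\le J\le\infty .
\end{equation}
The frequencies $\omega_j\in(0,\pi)$ are distinct, $R_j>0$ and $\sum R_j^2<\infty$. The phases $\phi_j$ are independent, uniform on $\Lambda$, and independent of $\{X_t\}$. For the noise we keep only the first part of the weaker of the two noise assumptions in \cite{liu2016}.

\begin{assumption}\label{asp:1}
$\{X_t\}$ is real and strictly stationary, with mean zero, positive variance and finite moments, and its cumulants of each order are absolutely summable.
\end{assumption}

Then $\{X_t\}$ has a continuous spectral density $f$ and a bounded fourth order spectral density $Q_X$. Put $a_j=R_j^2/4$, and extend the index to negative values by $a_{-j}=a_j$, $\omega_{-j}=-\omega_j$, $\phi_{-j}=-\phi_j$. With $c_j=\sqrt{a_j}e^{i\phi_j}$ we have $m_t=\sum_jc_je^{i\omega_jt}$. Let $\mu$ put mass $a_j$ at each $\omega_j$. The spectral distribution function and its quantiles are
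\[
F(x)=\int_{-\pi}^xf(\omega)d\omega+\mu[-\pi,x],\qquad \Sigma=F(\pi),\qquad \lambda_p=F^{-1}(p\Sigma),
\]
where $F^{-1}(z)=\inf\{x;F(x)\ge z\}$. We extend $F$ by $F(x+2\pi)=F(x)+\Sigma$. By symmetry, we consider only $p\ge1/2$.

\begin{assumption}\label{asp:2}
With $\delta_{jk}=\langle\omega_j-\omega_k\rangle$,
\[
\Gamma(\ep):=\sum_{j\ne k}a_ja_k\ind(\delta_{jk}\le\ep)=o(\ep)\qquad\text{as }\ep\downarrow0 .
\]
\end{assumption}

This always holds if $J<\infty$. We call a level $p\in(1/2,1)$
\begin{itemize}
\item \emph{regular} if $f(\lambda_p)>0$ and $F$ has a finite derivative at $\lambda_p$;
\item \emph{inner} if $F(\omega_j-)<p\Sigma<F(\omega_j)$ for some $j$;
\item an \emph{upper} or \emph{lower edge} if $p\Sigma=F(\omega_j)$ or $p\Sigma=F(\omega_j-)$, respectively, and $f(\omega_j)>0$.
\end{itemize}
In the last two cases $\lambda_p=\omega_j$. By Lebesgue's differentiation theorem, $F$-almost every frequency is an atom or a point where $f>0$ and $F'$ exists. Hence almost every level is regular or inner. If $J<\infty$ and $f>0$, every level is of one of the three types.

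For weights $h_1,\dots,h_n$, let $H_n=\sum h_t^2$ and
\[
I_n(\omega)=\frac1{2\pi H_n}\Bigl|\sum_{t=1}^nh_tY_te^{-i\omega t}\Bigr|^2,\qquad
F_n(x)=\int_{-\pi}^xI_n(\omega)d\omega,\qquad \bar F_n(x)=EF_n(x).
\]
The \emph{bare} periodogram has $h_t=1$. The \emph{tapered} one has
\[
h_t=\min\{1,\ t/l_n,\ (n+1-t)/l_n\},\qquad l_n=\lceil n/\log n\rceil .
\]
The estimator $\hat\lambda_p$ of \cite{liu2016} minimizes $\int\rho_p(\omega-\theta)I_n(\omega)d\omega$ over $\theta\in\Lambda$, where $I_n$ is bare and $\rho_p(u)=u\{p-\ind(u<0)\}$. Equivalently, it is the unique solution of
\[
F_n(\hat\lambda_p)=pF_n(\pi).
\]
We ignore the event $I_n\equiv0$, whose probability tends to zero. The solution for the tapered periodogram is denoted by $\check\lambda_p$.

To describe the limit, define for $y\in\mathbb R$ and $0<u<1$
\[
K(y)=\int_{-\infty}^y\frac{1-\cos v}{\pi v^2}dv,\qquad
\psi_y(u)=\frac12+\frac1{2\pi i}\Bigl\{\log\frac u{1-u}+\int_{u-1}^u\frac{e^{iyv}-1}vdv\Bigr\},
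\]
and put $\psi_{\infty}=1$, $\psi_{-\infty}=0$. For $j>0$, let $y_j(p)$ solve $F(\omega_j-)+a_jK(y)=p\Sigma$, with $y_j(p)=\infty$ if $p\Sigma\ge F(\omega_j)$ and $y_j(p)=-\infty$ if $p\Sigma\le F(\omega_j-)$. Set
\begin{gather*}
g_p(\omega)=\tfrac12\ind\{F(|\omega|)\le p\Sigma\}+\tfrac12-p,\qquad
\gamma_{j,p}=\tfrac12\psi_{y_j(p)}+\tfrac12-p,\\
V(g,\tilde g)=4\pi\int g\tilde gf^2d\omega+2\pi\iint g(\omega)\tilde g(\nu)Q_X(\omega,\nu,-\nu)d\omega d\nu .
\end{gather*}
Let $\{Z(p);1/2\le p\le1\}$ be the centered Gaussian process with
\begin{equation}\label{eq:cov}
EZ(p)Z(q)=V(g_p,g_q)+16\pi\sum_{j>0}a_jf(\omega_j)\re\int_0^1\gamma_{j,p}\overline{\gamma_{j,q}}\,du,
\end{equation}
and write $\sigma_p^2=EZ(p)^2$. If $p$ is not inner, then $\gamma_{j,p}=g_p(\omega_j)$ for all $j$, so that
\begin{equation}\label{eq:var}
\sigma_p^2=V(g_p,g_p)+8\pi\int g_p^2f\,d\mu .
\end{equation}

\section{Asymptotic distribution of $\hat\lambda_p$ for sinusoid models}
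In this section, we give the asymptotic theory of $\hat\lambda_p$. Define
\[
Z_n(p)=\sqrt n\,\{\bar F_n(\hat\lambda_p)-p\Sigma\},\qquad 1/2\le p\le1 .
\]

\begin{theorem}\label{thm:main}
Suppose $\{Y_t\}$ is given by \eqref{eq:model} and Assumption \ref{asp:1} holds. Then $Z$ has a continuous version, and
\[
Z_n\dlim Z\quad\text{in }C[1/2,1]
\]
if and only if Assumption \ref{asp:2} holds. The same is true for the tapered periodogram and $\check\lambda_p$.
\end{theorem}

The function $\bar F_n$ is nonrandom and strictly increasing, and $\hat\lambda_p=\bar F_n^{-1}(p\Sigma+Z_n(p)/\sqrt n)$. Inverting $\bar F_n$ gives the following laws.

\begin{theorem}\label{thm:laws}
Suppose Assumptions \ref{asp:1} and \ref{asp:2} hold, and let $1/2<p<1$.
\begin{enumerate}
\item[\rm(i)] If $F$ is continuous at $\lambda_p$ and $f(\lambda_p)>0$, then
$\hat\lambda_p=F^{-1}(p\Sigma+Z_n(p)/\sqrt n)+o_p(n^{-1/2})$.
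In particular, if $p$ is regular,
\[
\sqrt n(\hat\lambda_p-\lambda_p)\dlim\N\bigl(0,\sigma_p^2/F'(\lambda_p)^2\bigr).
\]
\item[\rm(ii)] If $p$ is inner, $\lambda_p=\omega_j$ and $y=y_j(p)$, then
\begin{align*}
n^{3/2}(\hat\lambda_p-\lambda_p-y/n)&\dlim Z(p)/\{a_jK'(y)\}&&\text{if }y\notin2\pi\mathbb Z\setminus\{0\},\\
n^{7/6}(\hat\lambda_p-\lambda_p-y/n)&\dlim\{6\pi y^2Z(p)/a_j\}^{1/3}&&\text{otherwise}.
\end{align*}
\item[\rm(iii)] If $p$ is an edge and $\lambda_p=\omega_j$, then
\[
\sqrt n(\hat\lambda_p-\lambda_p)\dlim\frac{Z(p)\pm\sqrt{Z(p)^2+4a_jf(\omega_j)/\pi}}{2f(\omega_j)},
\]
with the plus sign at an upper edge and the minus sign at a lower edge.
\item[\rm(iv)] If $f(\lambda_p)>0$ and $\sigma_p>0$, then $\sqrt n(\hat\lambda_p-\lambda_p)$ has a nondegenerate normal limit if and only if $p$ is regular.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
For $J=0$, part (i) contradicts the non-normal limit stated in Section 3 of \cite{liu2016}. The proof there replaces the average of $I_n$ over an interval of length of order $n^{-1/2}$ by the single ordinate $I_n(\lambda_p)$. That average converges in probability to $f(\lambda_p)$, so no exponential variable appears.
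\end{remark}

Next, we consider smoothing. Let $w_n$ be continuous, even and $2\pi$-periodic, with $\int w_n=1$, $\sup_n\int|w_n|<\infty$, and $\sup_{\delta\le|u|\le\pi}|w_n(u)|\to0$ for each $\delta>0$. The Bartlett and Parzen spectral windows qualify whenever the truncation lag tends to infinity. Let $\hat\lambda_p^*$ minimize $\int\rho_p(\omega-\theta)(w_n*I_n)(\omega)d\omega$, with $I_n$ bare, and put
\[
\beta_n=\int F(\lambda_p+u)w_n(u)du-p\Sigma .
\]

\begin{theorem}\label{thm:smooth}
Suppose Assumptions \ref{asp:1} and \ref{asp:2} hold, $1/2<p<1$, $f(\lambda_p)>0$, and a neighborhood of $\lambda_p$ contains no $\omega_j$. Then
\[
\{f(\lambda_p)+o_p(1)\}\sqrt n(\hat\lambda_p^*-\lambda_p)=Z_n(p)-\sqrt n\beta_n+o_p(1).
\]
Hence $\sqrt n(\hat\lambda_p^*-\lambda_p)$ has a centered normal limit if and only if $\sqrt n\beta_n\to0$, and the limit is then the same as for $\hat\lambda_p$.
\end{theorem}

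\section{Efficient estimation and hypothesis testing}
In this section, we modify the estimator and construct a test. The shift $y/n$ and the term $4a_jf(\omega_j)/\pi$ in Theorem \ref{thm:laws} arise because the periodogram spreads each spectral line. We remove them by combining two classical devices, tapering and maximization of the periodogram. Let $b_n=n^{-3/4}$, and let $\tilde\lambda_p$ be the smallest maximizer of the bare periodogram over $[\check\lambda_p-b_n,\check\lambda_p+b_n]$. This definition uses neither $J$ nor the type of $p$. From here to the end of the section, $Z_n$ refers to the tapered periodogram.

Put $d_p=F'(\lambda_p)$ at a regular level and $d_p=f(\lambda_p)$ at an edge. Let $D_p(z)$ be $z/d_p$, $\max(z,0)/d_p$ or $\min(z,0)/d_p$, according as $p$ is regular, an upper edge or a lower edge.

\begin{theorem}\label{thm:mod}
Suppose Assumptions \ref{asp:1} and \ref{asp:2} hold, and let $1/2<p<1$.
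\begin{enumerate}
\item[\rm(i)] If $f(\lambda_p)>0$, then
\[
\tilde\lambda_p=F^{-1}\bigl(p\Sigma+Z_n(p)/\sqrt n\bigr)+O_p(n^{-3/4}\log^2n).
\]
This is uniform in $p$ if $f>0$ on $\Lambda$. At regular levels and edges, $\sqrt n(\tilde\lambda_p-\lambda_p)\dlim D_p(Z(p))$.
\item[\rm(ii)] If $p$ is inner and $\lambda_p=\omega_j$, then
$n^{3/2}(\tilde\lambda_p-\lambda_p)\dlim\N(0,48\pi f(\omega_j)/R_j^2)$.
\end{enumerate}
\end{theorem}

To state optimality, we introduce local alternatives $Y^v$, with $p$th spectral quantile $\lambda_p^v$. If $p$ is regular or an edge, let $v$ range over the real even trigonometric polynomials, let $v(B)$ be the filter with transfer function $v$, and put
\[
Y^v=Y+n^{-1/2}v(B)Y,\qquad r_n=n^{1/2},\qquad s_p^2=\sigma_p^2/d_p^2 .
\]
The spectral measure of $Y^v$ is $dF^v=(1+v/\sqrt n)^2dF$. If $p$ is inner and $\lambda_p=\omega_j$, let $v$ range over $\mathbb R$, let $Y^v$ be the model with $\omega_j$ replaced by $\omega_j+vn^{-3/2}$, and put $r_n=n^{3/2}$, $s_p^2=48\pi f(\omega_j)/R_j^2$.

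\begin{theorem}\label{thm:lam}
Suppose Assumptions \ref{asp:1} and \ref{asp:2} hold, $\{X_t\}$ is Gaussian and $f>0$ on $\Lambda$. Let $p$ be regular, inner or an edge. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then every sequence of estimators $\theta_n$ satisfies
\[
\sup_{\mathcal V}\liminf_{n\to\infty}\max_{v\in\mathcal V}
E\ell\bigl(r_n\{\theta_n(Y_1^v,\dots,Y_n^v)-\lambda_p^v\}\bigr)\ \ge\ E\ell\bigl(\N(0,s_p^2)\bigr),
\]
where $\mathcal V$ runs over the finite sets of $v$. Equality holds for $\theta_n=\tilde\lambda_p$.
\end{theorem}

We now turn to testing. Critical values are obtained by subsampling \cite{pr1994}, applied to differences of blocks so that the unknown centering cancels. Let $k=k_n\to\infty$ with $k/n\to0$, and cut the sample into consecutive blocks of length $k$. Let $G_i$ be the tapered $F_k(\cdot)/F_k(\pi)$ computed from the $i$th block. For $0<\alpha<1$, let $\hat c$ be the empirical $(1-\alpha)$-quantile of
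\[
S_i=\sqrt{k/2}\sup_{0\le x\le\pi}|G_{2i-1}(x)-G_{2i}(x)|,\qquad 1\le i\le\lfloor n/(2k)\rfloor .
\]
With $\check\lambda_q=0$ for $q<1/2$ and $\check\lambda_q=\pi$ for $q>1$, define
\[
\mathcal C_n(p)=\bigl[\check\lambda_{p-\hat c/\sqrt n}-b_n,\ \check\lambda_{p+\hat c/\sqrt n}+b_n\bigr].
\]

\begin{corollary}\label{cor:test}
Under Assumptions \ref{asp:1} and \ref{asp:2},
\[
\liminf_{n\to\infty}P\{\lambda_p\in\mathcal C_n(p)\text{ for all }1/2<p<1\}\ge1-\alpha .
\]
The length of $\mathcal C_n(p)$ is $O_p(n^{-1/2})$ if $f(\lambda_p)>0$, and $O_p(n^{-3/4})$ if $p$ is inner.
\end{corollary}

A hypothesis that specifies $\lambda_p$ on any set of levels is rejected when a specified value lies outside $\mathcal C_n(p)$. The asymptotic rejection probability under the hypothesis is at most $\alpha$. It is one if a specified value is false at an inner level or at a level with $f(\lambda_p)>0$.

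\section{Examples}
In this section, we evaluate the limits in closed form. No simulation is involved.

\subsection{Processes without sinusoids}
For Gaussian white noise, Theorem \ref{thm:laws} (i) gives
$\sqrt n(\hat\lambda_p-\lambda_p)\dlim\N(0,4\pi^2(2p-1)(1-p))$.
The expression for $\sigma^2$ in Section 3 of \cite{liu2016} equals $2\pi^2f^2p(2-7p)$ here, which is negative; it should be replaced by \eqref{eq:var}.

For $X_t=\varepsilon_t+\vartheta\varepsilon_{t-1}$ with standard normal innovations and $\vartheta\ne0$, the Bartlett window with lag $L$ has $\beta_n=-\vartheta\sin\lambda_p/(\pi L)$. Thus $\hat\lambda_p^*$ has a centered normal limit if and only if $L/\sqrt n\to\infty$. The conditions $L\to\infty$ and $L/n\to0$ do not suffice.

\subsection{Sinusoid models}
Let $Y_t=\frac12\cos(\pi t/2+\phi)+X_t$ with standard Gaussian white noise. The inner levels are $13/18<p<7/9$. At $p=3/4$ we have $y_1(p)=0$ and $\sigma_p^2=13/96$. Both $\hat\lambda_p$ and $\tilde\lambda_p$ then converge at rate $n^{3/2}$, with limiting variances $416\pi^2/3\approx1369$ and $96$. At the upper edge $p=7/9$ we have $\sigma_p=7/18$, and the two limits are
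\[
\pi Z(p)+\sqrt{\pi^2Z(p)^2+1/8}\qquad\text{and}\qquad2\pi\max\{Z(p),0\}.
\]

For an example with $J=\infty$, take the aliased harmonics $\omega_j=\langle j\omega\rangle$, where $\omega/(2\pi)$ is a quadratic irrational and $\sum jR_j^2<\infty$. Then $\delta_{jk}\ge c/(|j|+|k|)$, so $\sum_{j\ne k}a_ja_k/\delta_{jk}<\infty$, which implies Assumption \ref{asp:2}. The frequencies are dense, so the local assumption of \cite{liu2016} fails at every level. On the other hand, Assumption \ref{asp:2} fails if for each $i$ there are two atoms of mass $2^{-i}$ at distance $16^{-i}$.

\section{Proofs of Theorems}
In this section, Assumption \ref{asp:1} is in force, and both choices of weights are allowed unless one is specified. Note that $H_n/n\to1$. Let $\chi_x$ be the indicator of $[-x,x]$, and put
\[
g_{x,p}=\tfrac12\chi_x+\tfrac12-p,\qquad x_n(p)=\bar F_n^{-1}(p\Sigma).
\]
For $0\le x\le\pi$ we have $\int g_{x,p}dF=F(x)-p\Sigma$, and similarly for $F_n$ and $\bar F_n$.

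Let $\hat h(u)=\sum h_te^{-iut}$, and let $\xi_n$ have density $|\hat h|^2/(2\pi H_n)$ on $\Lambda$. Summation by parts gives
\begin{equation}\label{eq:tail}
|\hat h(u)|\le\frac{Cn}{1+n\langle u\rangle},\qquad P(|\xi_n|>\delta)\le\frac C{n\delta},\qquad E|\xi_n|\le\frac{C\log n}n .
\end{equation}

\begin{lemma}\label{lem:mean}
We have $\bar F_n(x)=EF(x+\xi_n)$. For $j>0$ and $y\in\mathbb R$,
\begin{equation}\label{eq:open}
\bar F_n(\omega_j+y/n)\to F(\omega_j-)+a_jK(y),\qquad n\{x_n(p)-\omega_j\}\to y_j(p).
\end{equation}
For the tapered periodogram, with $\eta_n=Cn^{-3/4}\log^2n$,
\begin{equation}\label{eq:sandwich}
F(x-b_n)-\eta_n\le\bar F_n(x)\le F(x+b_n)+\eta_n\qquad\text{for all }x .
\end{equation}
\end{lemma}

\begin{proof}
$EI_n$ is the circular convolution of $dF$ with the density of $\xi_n$. Thus $\bar F_n(x)=EF(x+\xi_n)-EF(-\pi+\xi_n)$, and the last term vanishes by symmetry. The density of $n\xi_n$ converges pointwise to $K'$, so Scheff\'e's theorem gives the first limit in \eqref{eq:open}. The second follows because $K$ is strictly increasing. The second differences of the taper, extended by zero, have absolute sum at most $4/l_n$. Hence $|\hat h(u)|\le C/(l_nu^2)$ on $\Lambda$, and $P(|\xi_n|>b_n)\le C/(nl_n^2b_n^3)$. This gives \eqref{eq:sandwich}.
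\end{proof}

For a bounded real even function $g$, let $T_g$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int g(\omega)e^{i(s-t)\omega}d\omega$. Let $M_g=hT_gh$, where $h=\operatorname{diag}(h_t)$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
|T_g|^2\le\frac n{2\pi}\|g\|_2^2,\qquad
|T_gb|^2\le\frac1{2\pi}\int g^2\Bigl|\sum_tb_te^{-i\omega t}\Bigr|^2d\omega\le\|g\|_\infty^2|b|^2 .
\end{equation}
Write $X$ and $m$ for the vectors of the first $n$ values, and $I_{n,X}$, $I_{n,m}$ for their periodograms. Then
\[
\int g(I_n-EI_n)d\omega=A_n(g)+B_n(g)+U_n(g),
\]
where
\begin{gather*}
A_n(g)=H_n^{-1}(X'M_gX-EX'M_gX),\qquad B_n(g)=2H_n^{-1}X'M_gm,\\
U_n(g)=\sum_{j\ne k}c_j\bar c_k\tau_{jk}(g),\qquad
\tau_{jk}(g)=\frac1{2\pi H_n}\int g(\omega)\hat h(\omega-\omega_j)\overline{\hat h(\omega-\omega_k)}d\omega .
\end{gather*}

We use two known results. First, the Poisson kernel with radius $3^{-1/2}$ is a contraction from $L^2$ to $L^4$ on the circle \cite{weissler1980}, and hence on products of circles. So a linear combination $U$ of monomials $\exp(i\sum_{j>0}n_j\phi_j)$ with $\sum|n_j|=d$ satisfies
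\begin{equation}\label{eq:hyper}
\|U\|_4\le3^{d/2}\|U\|_2 .
\end{equation}
Second, suppose a continuous process $G$ on a compact interval starts at zero and satisfies $E|G(x')-G(x)|^4\le\nu(x,x']^2$ for a measure $\nu$ of total mass $\bar\nu$. Then
\begin{equation}\label{eq:max}
P(\sup|G|>\ep)\le C\bar\nu^2/\ep^4 .
\end{equation}
A sequence of such processes with a common atomless finite $\nu$ is tight \cite[Theorems 12.2 and 12.3]{billingsley1968}.

\begin{lemma}\label{lem:mom}
For real vectors $b$ and real matrices $M$,
\[
\|b'X\|_4\le C|b|,\qquad\|X'MX-EX'MX\|_4\le C|M| .
\]
Consequently,
\begin{equation}\label{eq:AB}
\sqrt n\|A_n(g)\|_4\le C\|g\|_2,\qquad n\|B_n(g)\|_4^2\le C\int g^2EI_{n,m}\,d\omega .
\end{equation}
Moreover, if $f=0$ on $(x,x')\subset[0,\pi]$, then $\sqrt nE|A_n(\chi_{x'}-\chi_x)|\to0$.
\end{lemma}

\begin{proof}
Expand $E\prod_{r=1}^4(X_{s_r}X_{t_r}-EX_{s_r}X_{t_r})$ in cumulants. Because of the centering, only partitions in which each block meets at least two of the four pairs contribute. Fix such a partition and the time differences within its blocks. One free index per block remains, and each free index occurs in at least two of the factors $|M_{s_rt_r}|$. Sum over these indices one at a time, using $\sum_u\prod_r|z_r(u)|\le\prod_r(\sum_u|z_r(u)|^2)^{1/2}$, which holds for two or more factors. The result is at most $|M|^4$. The remaining sum over time differences is finite by Assumption \ref{asp:1}. The linear form is treated in the same way.

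The first bound in \eqref{eq:AB} now follows from \eqref{eq:bessel}. For the second, condition on the phases and use $|M_gm|^2\le H_n\int g^2I_{n,m}$. Then apply Minkowski's inequality and $\|I_{n,m}(\omega)\|_2\le3EI_{n,m}(\omega)$, which is \eqref{eq:hyper} with $d=1$. Finally, if $f=0$ on $(x,x')$, Lemma \ref{lem:mean} applied to $X$ gives $E\int_x^{x'}I_{n,X}\le2\|f\|_\infty E|\xi_n|=o(n^{-1/2})$.
\end{proof}

The next lemma identifies the contribution of a spectral line. Let $e_j=(e^{i\omega_jt})_{t=1}^n$.

\begin{lemma}\label{lem:profile}
Let $j>0$ and $g=g_{x_n(p),p}$. The step function $u\mapsto e^{-i\omega_jt}(M_ge_j)_t$, $t=\lceil nu\rceil$, converges to $\gamma_{j,p}$ in $L^2(0,1)$.
\end{lemma}

\begin{proof}
Write $x=x_n(p)$ and $y=y_j(p)$. We first show that the step function of $T_{\chi_x}e_j$ converges to $\psi_y$. If $y=\infty$ or $y=-\infty$, apply \eqref{eq:bessel} to $1-\chi_x$ or $\chi_x$, respectively. By \eqref{eq:tail} and \eqref{eq:open}, the squared $L^2$ distance is at most $C/(n|x-\omega_j|)\to0$. For finite $y$,
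\[
e^{-i\omega_jt}(T_{\chi_x}e_j)_t=\frac x\pi+\frac1{2\pi i}\sum_{\substack{t-n\le k\le t-1\\k\ne0}}
\Bigl\{\frac1k+\frac{e^{ik(x-\omega_j)}-1}k-\frac{e^{-ik(x+\omega_j)}}k\Bigr\}.
\]
The first sum tends to $\log\{u/(1-u)\}$ and is bounded by $C+|\log u|+|\log(1-u)|$. The second is a bounded Riemann sum for the integral in $\psi_y$. Since $x+\omega_j\to2\omega_j\in(0,2\pi)$, Abel summation shows that $\sum e^{-ik(x+\omega_j)}/k$ is bounded and tends to $-i(\pi-2\omega_j)$. Its contribution and $x/\pi$ add up to $1/2$ in the limit. Dominated convergence proves the claim.

This gives the lemma with $T_g$ in place of $M_g$. Now $(M_g-T_g)e_j=hT_g(h-1)e_j+(h-1)T_ge_j$. Both terms have norm $o(\sqrt n)$, because $h_t\ne1$ for only $o(n)$ indices and the step function of $T_ge_j$ converges in $L^2$.
\end{proof}

Define $W_n^0(p)=\sqrt n(A_n+B_n)(g_{x_n(p),p})$.

\begin{lemma}\label{lem:clt}
We have $W_n^0\dlim Z$ in $C[1/2,1]$. The finite dimensional characteristic functions of $W_n^0$, conditional on the phases, converge in probability to those of $Z$. Versions of $W_n^0$ computed from finitely many disjoint stretches of length $n$, at arbitrary positions, converge jointly to independent copies of $Z$.
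\end{lemma}

\begin{proof}
\emph{Finite dimensional distributions.} By Lemma \ref{lem:mean}, any limit point $x$ of $x_n(p)$ satisfies $F(x-)\le p\Sigma\le F(x)$. Apart from endpoints, $g_{x,p}$ and $g_p$ therefore differ only on a symmetric pair of intervals where $f=0$. By Lemma \ref{lem:mom}, we may replace $A_n(g_{x_n(p),p})$ by $A_n(g_p)$.

We make three further replacements. Approximate $g_p$ in $L^2$ by an even trigonometric polynomial $g$, for which $|M_g-T_g|^2=o(n)$. Keep only finitely many sinusoids in $B_n$. Replace each step function of Lemma \ref{lem:profile} by a Lipschitz function close to $\gamma_{j,p}$ in $L^2$. By Lemma \ref{lem:mom}, the limit superior of the mean square error can be made arbitrarily small. The covariance \eqref{eq:cov} is continuous under these approximations. It thus suffices to treat finitely many variables of the forms
\[
n^{-1/2}\sum_t(X_tX_{t+k}-EX_tX_{t+k}),\qquad
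4\re\Bigl\{c_jn^{-1/2}\sum_t\gamma(t/n)e^{i\omega_jt}X_t\Bigr\},
\]
with the phases held fixed.

A cumulant of products is a sum over indecomposable partitions \cite[Theorem 2.3.2]{brillinger2001}. Hence the series $X_t$ and $X_tX_{t+k}$ have absolutely summable joint cumulants, and cumulants of order $r\ge3$ of the variables above are $O(n^{1-r/2})$. Consider two of these series, with cross-covariance function $\varrho$ and weights $\gamma(t/n)e^{i\omega t}$ and $\tilde\gamma(t/n)e^{i\tilde\omega t}$. By dominated convergence, the covariance of their normalized sums tends to
\[
\ind(\langle\omega-\tilde\omega\rangle=0)\sum_k\varrho(k)e^{i\omega k}\int_0^1\gamma\overline{\tilde\gamma}\,du .
\]
The frequencies $0,\pm\omega_1,\pm\omega_2,\dots$ are distinct modulo $2\pi$. So the quadratic terms give the usual covariance $V$, the $j$th sinusoid gives $16\pi a_jf(\omega_j)\re\int_0^1\gamma\overline{\tilde\gamma}$ whatever its phase, and all cross terms vanish. For disjoint stretches the covariance is at most $Cn^{-1}\sum_k\min(|k|,n)|\varrho(k)|\to0$. This proves the finite dimensional assertions.

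\emph{Tightness.} The constant part of $g_{x,p}$ contributes $(1/2-p)O_p(1)$. For $p<q$, \eqref{eq:AB} and $EI_{n,m}\le EI_n$ give
\[
n^2EB_n(\chi_{x_n(q)}-\chi_{x_n(p)})^4\le C\{\bar F_n(x_n(q))-\bar F_n(x_n(p))\}^2=C\Sigma^2(q-p)^2 .
\]
Hence the $B_n$ part is tight.

By \eqref{eq:AB}, $x\mapsto\sqrt nA_n(\chi_x)$ is tight in $C[0,\pi]$. Given $\ep$, divide $[0,\pi]$ into finitely many intervals such that, with probability at least $1-\ep$, its oscillation on each is at most $\ep$. Let $\delta$ be the smallest positive integral of $f$ over one of them. Since $EI_{n,X}\to f$ uniformly,
\[
\int_{x_n(p)}^{x_n(q)}f\,d\omega\le\Sigma(q-p)+o(1)
\]
uniformly in $p<q$. If $\Sigma(q-p)<\delta/2$ and $n$ is large, $f$ therefore vanishes on every interval of the partition contained in $[x_n(p),x_n(q)]$. By the last part of Lemma \ref{lem:mom}, all the corresponding increments of the $A_n$ part are at most $2\ep+o_p(1)$ on the event above. This proves tightness.
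\end{proof}

The remaining term is controlled by
\[
\Gamma_n=\sum_{j\ne k}a_ja_k(1+n\delta_{jk})^{-3/2}=\frac32\int_0^\infty\Gamma(z/n)(1+z)^{-5/2}dz .
\]
By dominated convergence, $\Gamma_n\to0$ always, and $n\Gamma_n\to0$ under Assumption \ref{asp:2}.

\begin{lemma}\label{lem:phase}
We have $\sup_x|U_n(\chi_x)|=O_p(\Gamma_n^{1/2})$. Conversely, if $\sqrt nU_n(g_{x_n(p),p})\plim0$ for every $p$, then Assumption \ref{asp:2} holds.
\end{lemma}

\begin{proof}
The pairs $(j,k)$ and $(-k,-j)$ give the same term of $U_n$, and all other terms are orthogonal. Hence
\begin{equation}\label{eq:Uvar}
\sum_{j\ne k}a_ja_k|\tau_{jk}(g)|^2\le EU_n(g)^2\le2\sum_{j\ne k}a_ja_k|\tau_{jk}(g)|^2 .
\end{equation}
Let $\nu_{jk}$ be the measure with density $|\hat h(\omega-\omega_j)\hat h(\omega-\omega_k)|/(2\pi H_n)$. Split $\Lambda$ according to the nearer of the two frequencies. Then \eqref{eq:tail} gives
\[
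\nu_{jk}(\Lambda)\le C\int_0^\infty\frac{dz}{(1+z)(1+z+n\delta_{jk})}\le C(1+n\delta_{jk})^{-3/4}.
\]
The measure $\nu_n=\sum_{j\ne k}a_ja_k\nu_{jk}(\Lambda)\nu_{jk}$ thus has mass at most $C\Gamma_n$. For a symmetric set $S$, we have $|\tau_{jk}(\ind_S)|^2\le\nu_{jk}(\Lambda)\nu_{jk}(S)$. So \eqref{eq:Uvar} and \eqref{eq:hyper} yield $EU_n(\ind_S)^4\le C\nu_n(S)^2$, and \eqref{eq:max} proves the first assertion.

For the converse, choose distinct $z_1,z_2\in(0,\pi)$ at which $f>0$, and put $p_r=F(z_r)/\Sigma\in(1/2,1)$. Then $x_n(p_r)\to z_r$. Write $g^{(r)}=g_{x_n(p_r),p_r}$. By \eqref{eq:hyper} and the Paley--Zygmund inequality, convergence in probability implies $nEU_n(g^{(r)})^2\to0$.

For large $n$ and every $j$, at least one $g^{(r)}$ is constant on the arc of radius $|z_1-z_2|/4$ about $\omega_j$. For this $r$, the Cauchy--Schwarz inequality and \eqref{eq:tail} give, uniformly in $j$ and $k$,
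\[
\tau_{jk}(g^{(r)})=g^{(r)}(\omega_j)H_n^{-1}\sum_th_t^2e^{i(\omega_j-\omega_k)t}+O(n^{-1/2}).
\]
If $\delta_{jk}\le1/n$, the average has modulus at least $\cos(1/2)$. Also $|g^{(r)}|\ge\min(1-p_r,p_r-1/2)$. By \eqref{eq:Uvar}, $n\Gamma(1/n)\to0$. Since $\Gamma$ is monotone, Assumption \ref{asp:2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:clt} shows that $Z$ has a continuous version. Put
\[
W_n(p)=\sqrt n\{F_n(x_n(p))-pF_n(\pi)\}=W_n^0(p)+\sqrt nU_n(g_{x_n(p),p}).
\]
Under Assumption \ref{asp:2}, Lemmas \ref{lem:clt} and \ref{lem:phase} give $W_n\dlim Z$. Conversely, suppose $W_n\dlim Z$. Since $U_n$ depends only on the phases, Lemma \ref{lem:clt} gives
\[
Ee^{isW_n(p)}=e^{-s^2\sigma_p^2/2}E\exp\{is\sqrt nU_n(g_{x_n(p),p})\}+o(1).
\]
Thus $\sqrt nU_n(g_{x_n(p),p})\plim0$, and Assumption \ref{asp:2} holds by Lemma \ref{lem:phase}.

It remains to invert, as in \cite{vervaat1972}. By Lemmas \ref{lem:mom} and \ref{lem:phase}, $F_n(\pi)\plim\Sigma$ whether or not Assumption \ref{asp:2} holds. The map $q_n(p)=\bar F_n(\hat\lambda_p)/\Sigma$ is a homeomorphism of $[1/2,1]$, and
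\[
Z_n(p)=\sqrt n\,\Sigma\{q_n(p)-p\}=-\frac{\Sigma}{F_n(\pi)}W_n(q_n(p)).
\]
If either $W_n$ or $Z_n$ is tight in $C[1/2,1]$, this identity gives $\sup_p|q_n(p)-p|\plim0$ and then
\begin{equation}\label{eq:WZ}
\sup_p|Z_n(p)+W_n(p)|\plim0 .
\end{equation}
As $Z$ and $-Z$ have the same law, the theorem follows.
\end{proof}

From now on Assumption \ref{asp:2} holds. When $\lambda_p=\omega_j$, put $F^\circ=F-a_j\ind_{[\omega_j,\infty)}$. Since $a_j\mu\{0<|\omega-\omega_j|\le\ep\}\le\Gamma(\ep)$,
\begin{equation}\label{eq:circ}
F^\circ\text{ is differentiable at }\omega_j,\text{ with derivative }f(\omega_j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:laws}]
Since $Z_n(p)\dlim Z(p)$, it is enough to study $x_n=\bar F_n^{-1}(p\Sigma+z_n/\sqrt n)$ for bounded sequences $z_n$.

(i) $F$ is strictly increasing near $\lambda_p$, so $x_n\to\lambda_p$. For $\ep,\delta>0$ and large $n$, \eqref{eq:tail} gives
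\[
\bar F_n(x_n)-F(x_n+\ep/\sqrt n)\le\frac{C\{F(\lambda_p+2\delta)-F(\lambda_p-2\delta)\}}{\ep\sqrt n}+\frac C{n\delta}.
\]
As $\delta$ is arbitrary, $\bar F_n(x_n)\le F(x_n+\ep/\sqrt n)+o(n^{-1/2})$. There is a symmetric lower bound. Since $f\ge c$ near $\lambda_p$, we eventually have
\[
F(x_n-2\ep/\sqrt n)<\bar F_n(x_n)<F(x_n+2\ep/\sqrt n).
\]
Thus $|F^{-1}(p\Sigma+z_n/\sqrt n)-x_n|\le2\ep/\sqrt n$. At a regular level, $F^{-1}$ has derivative $1/F'(\lambda_p)$ at $p\Sigma$, which gives the normal limit.

(ii) The density of $\xi_n$ is $(1-\cos nu)/\{4\pi n\sin^2(u/2)\}=nK'(nu)+O(1/n)$, uniformly on $\Lambda$. Hence $P(\xi_n\le u)=K(nu)+O(1/n)$. Together with \eqref{eq:circ} and $E|\xi_n|=o(n^{-1/2})$, this gives, uniformly for $|x-\omega_j|\le C/\sqrt n$,
\begin{equation}\label{eq:expand}
\bar F_n(x)=F(\omega_j-)+a_jK(n(x-\omega_j))+f(\omega_j)(x-\omega_j)+o(n^{-1/2}).
\end{equation}
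At an inner level, $n(x_n-\omega_j)\to y$ by \eqref{eq:open}, so
\[
a_j\sqrt n\{K(n(x_n-\omega_j))-K(y)\}=z_n+o(1).
\]
We have $K'(y)>0$ unless $y\in2\pi\mathbb Z\setminus\{0\}$, and in that case $K(y+s)-K(y)\sim s^3/(6\pi y^2)$ as $s\to0$. Both limits follow.

(iii) As $y\to\infty$, $K(-y)=1-K(y)=1/(\pi y)+O(y^{-2})$. By \eqref{eq:expand},
\[
\sqrt n\{\bar F_n(\omega_j+t/\sqrt n)-p\Sigma\}\to f(\omega_j)t-\frac{a_j}{\pi t}
\]
for $t>0$ at an upper edge, and for $t<0$ at a lower edge. On either half-line the limit is an increasing bijection onto $\mathbb R$. The inverse functions therefore converge locally uniformly. Solving the quadratic equation gives the result.

(iv) Sufficiency is (i). Suppose the limit is normal with variance $s^2>0$. By (ii) and (iii), $\lambda_p$ is not an atom, so (i) applies. The functions
\[
\Psi_n(z)=\sqrt n\{F^{-1}(p\Sigma+z/\sqrt n)-\lambda_p\}
\]
are nondecreasing and vanish at zero. As $f(\lambda_p)>0$, they are eventually uniformly Lipschitz on each compact set. Any locally uniform limit $\Psi$ maps $\N(0,\sigma_p^2)$ to the given normal law. Comparing quantiles gives $\Psi(z)=sz/\sigma_p$. Thus $\Psi_n(\pm1)\to\pm s/\sigma_p$. By monotonicity, $F^{-1}$ has derivative $s/\sigma_p>0$ at $p\Sigma$, and so $F'(\lambda_p)=\sigma_p/s$.
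\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
By symmetry, as in Lemma \ref{lem:mean}, the objective function has derivative $w_n*F_n-pF_n(\pi)$. This converges to $F-p\Sigma$ in $L^1(\Lambda)$, in probability. Up to an additive constant, the objective thus converges uniformly to a function whose only minimizer is $\lambda_p$. Hence $\hat\lambda_p^*\plim\lambda_p$, and $w_n*F_n(\hat\lambda_p^*)=pF_n(\pi)$ with probability tending to one.

The function $\Delta_n=\sqrt n\{\Sigma F_n/F_n(\pi)-\bar F_n\}$ is odd and periodic, and equals $\Sigma W_n(\bar F_n/\Sigma)/F_n(\pi)$ on $[0,\pi]$. So $\sup|\Delta_n|=O_p(1)$. By \eqref{eq:WZ}, $\Delta_n=-Z_n(p)+o_p(1)$ uniformly on any shrinking neighborhood of $\lambda_p$. Therefore
\[
\sqrt n\{w_n*\bar F_n(\hat\lambda_p^*)-p\Sigma\}=-w_n*\Delta_n(\hat\lambda_p^*)=Z_n(p)+o_p(1).
\]
By \eqref{eq:tail}, $\bar F_n-F$ is $O(n^{-1}\log n)$ both in $L^1(\Lambda)$ and uniformly near $\lambda_p$, where $F$ is Lipschitz. We may thus replace $\bar F_n$ by $F$. Finally, $(w_n*F)'(x)=\int w_n(x-\omega)F(d\omega)\to f(x)$ uniformly near $\lambda_p$. The mean value theorem completes the proof.
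\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mod}]
(i) If $f\ge c$ on a fixed neighborhood of $x$, then \eqref{eq:sandwich} gives, for large $n$,
\begin{equation}\label{eq:inv}
|F^{-1}(\bar F_n(x))-x|\le b_n+2\eta_n/c .
\end{equation}
Apply this at $x=\check\lambda_p$, which is consistent by Theorem \ref{thm:main}, and use $|\tilde\lambda_p-\check\lambda_p|\le b_n$. The limit law follows because $D_p$ is the directional derivative of $F^{-1}$ at $p\Sigma$; at an edge this is a consequence of \eqref{eq:circ}.

(ii) We adapt the Taylor expansion of \cite{walker1971,hannan1973}. Use the coordinate $y=n(\omega-\omega_j)$. By Theorem \ref{thm:main} and \eqref{eq:open}, $\check\lambda_p-\omega_j=O_p(1/n)$. So, with probability tending to one, the search interval contains $[-1,1]$ and lies in $\mathcal Y_n=[-2n^{1/4},2n^{1/4}]$. With $u_t=\{t-(n+1)/2\}/n$, the bare periodogram is proportional to $|L_n(y)|^2$, where
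\[
L_n(y)=\frac1n\sum_tY_te^{-i\omega_jt-iyu_t}=c_j\frac{\sin(y/2)}{n\sin(y/2n)}+N_n(y).
\]
Here $N_n$ is the transform of $Y_t-c_je^{i\omega_jt}$, whose spectral measure is $dF^\circ$. For $0\le r\le3$, summation by parts gives
\begin{equation}\label{eq:N}
E|N_n^{(r)}(y)|^2\le C\int(1+n\langle\omega-\omega_j-y/n\rangle)^{-2}F^\circ(d\omega).
\end{equation}
For every $\delta>0$, the integral of the right side over $\mathcal Y_n$ is at most $C\{F^\circ(\omega_j+\delta)-F^\circ(\omega_j-\delta)\}+o(1)$, so it tends to zero. On intervals of length at least one, $\sup|G|^2\le C\int(|G|^2+|G'|^2)$. Hence $N_n$, $N_n'$ and $N_n''$ tend to zero in probability, uniformly on $\mathcal Y_n$.

It follows that $\tilde y=n(\tilde\lambda_p-\omega_j)\plim0$, and that $(|L_n|^2)''\plim-a_j/6$ uniformly between $0$ and $\tilde y$. At $y=0$, the atoms contribute at most $C\Gamma_n/a_j=o(1/n)$ to \eqref{eq:N}. Thus
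\[
\sqrt nL_n'(0)=-in^{-1/2}\sum_tu_tX_te^{-i\omega_jt}+o_p(1).
\]
Expanding the equation $(|L_n|^2)'(\tilde y)=0$, we obtain
\begin{equation}\label{eq:lin}
n^{3/2}(\tilde\lambda_p-\omega_j)=\frac{12}{a_j}\re\{\bar c_j\sqrt nL_n'(0)\}+o_p(1).
\end{equation}
By the proof of Lemma \ref{lem:clt} and $n^{-1}\sum u_t^2\to1/12$, the limit is centered normal with variance $12\pi f(\omega_j)/a_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lam}]
\emph{Upper bound at regular levels and edges.} Use the tapered periodogram, and put $\kappa(v)=2\int g_pv\,dF$ and $x_n=\lambda_p+t/\sqrt n$. First let $t$ be arbitrary at a regular level, positive at an upper edge, and negative at a lower edge. Then $\sqrt n\{F(x_n)-p\Sigma\}\to d_pt$, and $g_{x_n,p}\to g_p$ $F$-almost everywhere. Hence
\begin{equation}\label{eq:loc1}
\sqrt n\int g_{x_n,p}dF^v\to d_pt+\kappa(v).
\end{equation}
The sequences $h\,v(B)Y$ and $v(B)(hY)$ differ by $O_p(1)$ in Euclidean norm. So the periodogram $I_n^v$ of $Y^v$ satisfies $\|I_n^v-(1+v/\sqrt n)^2I_n\|_1=O_p(1/n)$. With $p_n=\bar F_n(x_n)/\Sigma$, \eqref{eq:sandwich} and \eqref{eq:WZ} give
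\[
\sqrt n\int g_{x_n,p}I_n\,d\omega=W_n(p_n)+\sqrt n(p_n-p)F_n(\pi)=d_pt-Z_n(p)+o_p(1).
\]
Integration by parts and $\sup_\Lambda|F_n-\bar F_n|\plim0$ show that $\int g_{x_n,p}v(I_n-EI_n)\plim0$. Since $\xi_n=O_p(1/n)$, dominated convergence gives $\int g_{x_n,p}vEI_n\to\kappa(v)/2$. Therefore
\begin{equation}\label{eq:loc2}
\sqrt n\int g_{x_n,p}I_n^v\,d\omega\dlim d_pt+\kappa(v)-Z(p).
\end{equation}
For $t$ of the opposite sign, the left sides of \eqref{eq:loc1} and \eqref{eq:loc2} tend to $-\infty$ at an upper edge and to $\infty$ at a lower edge. A $p$th quantile is at most $x_n$ exactly when the corresponding integral of $g_{x_n,p}$ is nonnegative. Since $b_n=o(n^{-1/2})$, we conclude that
\begin{equation}\label{eq:loc3}
\sqrt n(\lambda_p^v-\lambda_p)\to D_p(-\kappa(v)),\qquad
\sqrt n\{\tilde\lambda_p(Y^v)-\lambda_p\}\dlim D_p(Z(p)-\kappa(v)).
\end{equation}
As $D_p$ has Lipschitz constant $1/d_p$, the limiting risk is at most $E\ell(Z(p)/d_p)$ for every $v$.

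\emph{Upper bound at inner levels.} Here $\lambda_p^v=\omega_j+vn^{-3/2}$ for large $n$. Because $\phi_j$ is uniform, we may realize the alternative as
\begin{equation}\label{eq:couple}
Y_t^v=Y_t+2\re\{c_je^{i\omega_jt}(e^{ivu_t/\sqrt n}-1)\}.
\end{equation}
This changes $F_n$, $L_n$, $L_n'$ and $L_n''$ by $O_p(n^{-1/2})$ uniformly, so \eqref{eq:lin} remains valid. It changes $\sqrt nL_n'(0)$ by $c_jv/12+o(1)$. Hence $n^{3/2}\{\tilde\lambda_p(Y^v)-\lambda_p^v\}\dlim\N(0,s_p^2)$.

\emph{Lower bound.} We use the H\'ajek--Le Cam theorem \cite{lecam1986,vdv1998} in the following form. Suppose the log-likelihood ratios of a family indexed by $\tau\in\mathbb R$ are $\tau\zeta_n-\tau^2\mathcal I/2+o_p(1)$, where $\zeta_n\dlim\N(0,\mathcal I)$. If the centered and normalized parameter tends to $b\tau$, the local minimax risk over finite sets of $\tau$ is at least $E\ell(\N(0,b^2/\mathcal I))$. It suffices that this linear limit holds on a half-line. Indeed, the asymptotic risk over a finite set is bounded below by the minimax risk of the Gaussian shift over that set, which is invariant under translation.

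Fix $v\ne0$ and consider the family $Y^{\tau v}$. Reveal the phases to the statistician. Their law does not depend on $\tau$, and this can only reduce the minimax risk. Given the phases, $Y^{\tau v}$ is Gaussian. With $\Omega=2\pi T_f$, write its mean as $m+\Omega^{1/2}\delta$ and its covariance as $\Omega^{1/2}(1+M)\Omega^{1/2}$. Then $M$ has operator norm $O(n^{-1/2})$, and $|\delta|=O_p(1)$. In terms of the standard normal vector $\varepsilon=\Omega^{-1/2}X$, the log-likelihood ratio is
\[
\tfrac12(\varepsilon'M\varepsilon-\tr M)+\delta'\varepsilon-\tfrac12\bigl(\tfrac12\tr M^2+|\delta|^2\bigr)+o_p(1).
\]
Up to $o_p(1)$ the first two terms are linear in $\tau$, and their conditional cumulants of order at least three tend to zero. The required expansion thus holds if $\frac12\tr M^2+|\delta|^2\plim\tau^2\mathcal I$.

To compute this limit, note that
\[
|T_fT_v-T_{fv}|=o(\sqrt n),\qquad|T_fb-f(\omega)b|=o(\sqrt n)
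\]
for $b_t=\gamma(t/n)e^{i\omega t}$ with Lipschitz $\gamma$. Both are clear for a trigonometric polynomial $f$, and extend to continuous $f$ by uniform approximation. Also $T_f^{-1}$ has operator norm at most $1/\min f$.

For \eqref{eq:couple} with $v=1$, we get $M=0$ and $\mathcal I=a_j/\{12\pi f(\omega_j)\}=s_p^{-2}$. This proves the bound at inner levels. For the filtered alternatives, the sinusoids with $j>L$ contribute $O(\sum_{j>L}a_j)$ to $\delta$ in mean square, so we may compute with finitely many and let $L\to\infty$. We get
\[
\mathcal I=\int v^2d\nu,\qquad d\nu=\frac{d\omega}\pi+\frac{d\mu}{2\pi f}.
\]
Moreover $\kappa(v)=\int vv_0\,d\nu$, where $v_0=4\pi g_pf$ at the atoms and $v_0=2\pi g_pf$ elsewhere. Even trigonometric polynomials are dense in the even part of $L^2(\nu)$. Since $Q_X=0$, \eqref{eq:var} gives
\[
\sup_v\frac{\kappa(v)^2}{\mathcal I}=\int v_0^2d\nu=4\pi\int g_p^2f^2d\omega+8\pi\int g_p^2f\,d\mu=\sigma_p^2 .
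\]
By \eqref{eq:loc3}, the normalized parameter tends to $-\tau\kappa(v)/d_p$ on a half-line. Taking the supremum over $v$ proves the bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
First, $Z\not\equiv0$. To see this, take $x\in(0,\pi)$ where $f>0$ and $F'$ exists, and put $p=F(x)/\Sigma$, $q=F(x+\ep)/\Sigma$. Then
\[
E\{Z(q)-Z(p)\}^2\ge V(g_q-g_p,g_q-g_p)=2\pi f(x)^2\ep+o(\ep).
\]
The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function, strictly increasing on $[0,\infty)$ \cite[Section 11]{dls1998}. This applies to $S=\sup|Z|/\Sigma$.

All blocks share the same $\bar F_k$, and $\sqrt k\{G_i(x_k(p))-p\}$ is $W_k(p)/F_k(\pi)$ computed from the $i$th block. By Lemmas \ref{lem:clt} and \ref{lem:phase}, $(S_i,S_{i'})$ converges to two independent copies of $S$ along any sequence of pairs $i\ne i'$. So at each point the empirical distribution function of the $S_i$ has the correct limiting mean and vanishing variance. Hence $\hat c$ converges in probability to the $(1-\alpha)$-quantile of $S$, and
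\[
P\{\sup|Z_n|+\sqrt n\eta_n<\hat c\,\Sigma\}\to1-\alpha .
\]
On this event, if $q=p+\hat c/\sqrt n\le1$, then \eqref{eq:sandwich} gives
\[
F(\check\lambda_q+b_n)\ge q\Sigma+Z_n(q)/\sqrt n-\eta_n>p\Sigma .
\]
Thus $\lambda_p\le\check\lambda_q+b_n$, which is trivial if $q>1$. The lower endpoint is treated in the same way.

If $f(\lambda_p)>0$, then $F^{-1}$ is Lipschitz near $p\Sigma$, and \eqref{eq:inv} shows that both endpoints are $\lambda_p+O_p(n^{-1/2})$. At an inner level, \eqref{eq:open} gives $\check\lambda_{p\pm\hat c/\sqrt n}=\lambda_p+O_p(1/n)$. This proves the claims on the length, and also the consistency of the test.
\end{proof}

\end{document}
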